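# Semiparametric Preference Optimization by Ranking: A Short Proof from a Single Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Kallus (2025) shows that a divergence-constrained optimal policy can be learned from preferences with an unknown link by maximizing an empirical AUC. The proof of the rate rests on the theory of degenerate $U$-processes. We give an elementary proof. Given the prompts and responses, the objective is linear in the labels, with ranks as coefficients, so one cover and a union bound suffice. We recover the original rates for entropy exponents $p<1$ and improve them to $n^{-1/(2+2p)}$ for all $p\ge1$. Entropy may be measured on the sample, as the original proof requires, or by brackets. We show that population covering numbers alone cannot suffice.

## 1 Introduction

Direct preference optimization fits a policy to pairwise comparisons through a logistic link (Rafailov et al., 2023). Kallus (2025) removes the need to know the link and analyzes three policy learners. Our subject is the main result for the ranking learner RSPO, Theorem 8 of that paper. It is the only learning rate there that involves no nuisance estimate.

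Its proof starts from Theorem 5 of Clémençon et al. (2008), which combines the Hoeffding decomposition, a moment inequality for degenerate $U$-processes, and a localized empirical-process bound. It then chains three processes, checks a variance condition, and solves a fixed-point equation in four entropy regimes. A Gini-gap inequality and Hölder continuity of the AUC lead back to the policy.

None of these steps is needed. Given the prompts and responses, the empirical AUC deficit splits into a signal and a noise. The signal is a weighted count of misordered pairs. The noise is a sum of independent variables, and an inequality about ranks bounds its variance by the signal. The count has nonnegative terms, so it passes from the sample to the population by Jensen's inequality.

#### Summary of contributions

- **An elementary proof of the RSPO rate.** The only results we import are the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. There is no chaining or localization.
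- **A stronger conclusion.** One inequality covers all entropy regimes and all $n\ge2$. It is sharper than the original for $p\ge1$.
- **A direct passage to policy error.** A convexity argument replaces the six-step proof of Kallus's Theorem 2.
- **The role of the entropy conditions.** We show how the RSPO condition must be read. We also show that the other learning rate in the paper, for the plug-in learner OSPO, fails without an extra hypothesis, and we prove it with one.

#### Roadmap

*Section 2* sets up the model. *Section 3* gives the ranking guarantee. *Section 4* treats population covers and OSPO, and is not used elsewhere. *Section 5* reviews earlier work, and *Section 6* concludes. Proofs are in *Appendix A*, where A.1 and A.2 contain the entire proof of the RSPO rate.

## 2 The Single-Index Model of Preferences

### 2.1 The target and the data

Let $x\sim P_x$ be a context and $y$ a response from a finite set. Let $f$ be strictly convex and $C^2$ on $(0,\infty)$, with $f(1)=0$ and $f'(0^+)=-\infty$. Write $\mathbb E_{\rm ref}$ for expectation under $P_x\times\pi_{\rm ref}$. The target $\pi^\star$ maximizes the mean of a reward $r^\star$ subject to $D(\pi):=\mathbb E_{\rm ref}f(\pi/\pi_{\rm ref})\le\kappa$, where $\kappa>0$.

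The data are iid pairs $(w_i,z_i)$, $i\le n$. Here $w=(x,y_0,y_1)$ has a law $P$ that is symmetric in $(y_0,y_1)$ and has $x$-marginal $P_x$. The label $z\in\{0,1\}$ has conditional mean $\eta(w)=\Phi^\star(r^\star(x,y_1)-r^\star(x,y_0))$ for an unknown CDF $\Phi^\star$. Each policy in a class $\{\pi_\theta:\theta\in\Theta\}$ has a potential and an index,
$$
h_\theta=f'(\pi_\theta/\pi_{\rm ref}),\qquad t_\theta(w)=h_\theta(x,y_1)-h_\theta(x,y_0).
$$
Let $\mathcal T=\{t_\theta:\theta\in\Theta\}$. By symmetry, indices have mean zero.

Following Kallus, suppose that the budget binds and that $\pi^\star=\pi_{\theta^\star}$, with potential $h^\star$ and index $t^\star$. The first-order conditions read $r^\star=\beta^\star h^\star+\lambda^\star(x)$ with $\beta^\star>0$ (Wang et al., 2024). With $\Psi^\star=\Phi^\star(\beta^\star\,\cdot)$, this gives
$$
\eta=\Psi^\star(t^\star),\qquad t^\star\in\mathcal T,\qquad D(\pi^\star)=\kappa. \tag{1}
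$$
The hypotheses of Kallus's theorem are stated in terms of the model (1), and we take it as given.

Unmarked norms and inner products are those of $L_2(P)$. We write $P_n$ for the empirical law of $w_1,\dots,w_n$, and $Q^2k$ for the integral of $k$ under $Q\times Q$. As usual, maximizers and covers are taken to be measurable.

### 2.2 From index error to policy error

The error of a potential is measured up to scale and context-dependent shifts:
$$
\rho(h)^2=\inf_{a>0}\ \mathbb E_x\operatorname{Var}_{y\sim\pi_{\rm ref}(\cdot\mid x)}\big(ah(x,y)-h^\star(x,y)\big).
$$

**Assumption 1 (Boundedness and coverage).** $M=\sup_{t\in\mathcal T}\|t\|_\infty$ is finite. For almost every $x$ and all $y_0\ne y_1$, we have $\pi_{\rm ref}(y_0\mid x)\pi_{\rm ref}(y_1\mid x)\le C_{\rm cov}P(y_0,y_1\mid x)$.

A variance is half the mean squared difference of two independent copies. So any potential $h$ with index $t$ satisfies
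$$
\rho(h)^2\le\tfrac12C_{\rm cov}\inf_{a\ge0}\|t^\star-at\|^2. \tag{2}
$$

The calibrated policy $\pi_{\kappa,\theta}$ is defined by $f'(\pi_{\kappa,\theta}/\pi_{\rm ref})=(h_\theta-\lambda(x))/\beta$. Here $\lambda$ normalizes it and $\beta>0$ makes its divergence equal to $\kappa$.

**Theorem 1 (Policy stability).** *Suppose Assumption 1 holds, the nonzero values of $\pi_{\rm ref}$ are at least $\epsilon_0>0$, and $f''(\pi^\star/\pi_{\rm ref})\ge m_f>0$ almost everywhere. Then there is a constant $C$ such that every calibrated policy satisfies*
$$
\mathbb E_x\sum_y|\pi_{\kappa,\theta}(y\mid x)-\pi^\star(y\mid x)|\le C\rho(h_\theta).
$$

It therefore suffices to bound $\rho$.

## 3 Policy Optimization by Ranking (RSPO)

### 3.1 The learner and its assumptions

Let $\phi(a)=\mathbb 1[a>0]+\frac12\mathbb 1[a=0]$ and $\phi_t(w,w')=\phi(t(w)-t(w'))$. RSPO maximizes the empirical AUC:
$$
\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{i,j:\,z_i=1,\,z_j=0}\phi_{t_\theta}(w_i,w_j),\qquad\hat t=t_{\hat\theta}. \tag{3}
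$$

**Assumption 2 (MSE margin).** For some $c_{\rm MSE}>0$ and all $t\in\mathcal T$,
$$
\inf_{g:\mathbb R\to\mathbb R}\|t^\star-g(t)\|\ge c_{\rm MSE}\inf_{a,b\in\mathbb R}\|t^\star-at-b\|.
$$

**Assumption 3 (Regularity).** $(\Psi^\star)'\ge\psi>0$ on $[-M,M]$. The support of $t^\star$ is an interval, where it has a density with values in $[\underline\mu,\overline\mu]\subset(0,\infty)$.

Define the ranking sets $S_t=\{(w,w'):t(w)\ge t(w')\}$. Let $N_\triangle(\epsilon,Q)$ be the least size of a family of sets such that each $S_t$, $t\in\mathcal T$, has $Q^2(S_t\triangle S)\le\epsilon$ for some member $S$. Put $H(\epsilon)=A\epsilon^{-p}$ if $p>0$, and $H(\epsilon)=v\log(A/\epsilon)$ if $p=0$.

**Assumption 4 (Complexity).** One of the following holds for all $\epsilon\in(0,1]$.

- (a) For every $n$, $\log N_\triangle(\epsilon,P_n)\le H(\epsilon)$ almost surely.
- (b) There are at most $e^{H(\epsilon)}$ pairs $B^-\subset B^+$ with $P^2(B^+\setminus B^-)\le\epsilon$, such that each $S_t$ lies between the two sets of some pair.

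**Remark 1 (Relation to the original hypotheses).** Assumptions 1–3 follow from Kallus's Assumptions 3, 5 and 9. Two points in the original statement cannot be read literally.

First, coverage is imposed there for $y_0=y_1$ as well. That gives $t^\star$ an atom at zero and contradicts the density condition, so we impose it only for distinct responses.

Second, Kallus's Assumption 10 is written for $N_\triangle(\epsilon,P)$. With population covers alone the conclusion is false (Proposition 1). The original proof chains Rademacher processes given the sample, which requires the empirical covers in (a). Condition (a) holds under any uniform entropy bound, in particular for VC classes. Condition (b) is the other standard reading. We prove the theorem under either.

### 3.2 From misordered pairs to index error

Let $F$ be the CDF of $t^\star$ and let $u=F(t^\star)$. Our measure of error is the kernel
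$$
k_t(w,w')=\big(u(w)-u(w')\big)\,(\phi_{t^\star}-\phi_t)(w,w')\in[0,1].
$$
It charges each pair that $t$ misorders by the gap between the true ranks. For a law $Q$, define the mid-rank and its displacement by
$$
R_t(w)=\int\phi_t(w,w')\,Q(dw'),\qquad V_t=R_{t^\star}-R_t.
$$
Note that $R_{t^\star}=u$ when $Q=P$. Set $\gamma=\min\{1,\psi/\overline\mu\}$.

**Lemma 1 (Rank inequalities).** *Suppose Assumption 3 holds. For $Q=P$, and almost surely for $Q=P_n$, every $t$ satisfies*
$$
\gamma\,Q^2k_t\le2\langle\eta,V_t\rangle_Q,\qquad\|V_t\|_Q^2\le2\,Q^2k_t+4\|R_{t^\star}-u\|_Q^2.
$$

On the sample, the first inequality bounds the signal and the second bounds the variance of the noise. In the population, the second leads to identification, including the sign.

**Lemma 2 (Misordered pairs control index error).** *Under Assumptions 1–3, every $\theta$ satisfies*
$$
\rho(h_\theta)^2\le C_{\rm cov}\,(1+c_{\rm MSE}^{-2})\,\underline\mu^{-2}\,P^2k_{t_\theta}.
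$$

### 3.3 Policy error guarantees

**Theorem 2 (Single-cover bound).** *Suppose Assumptions 1–3 hold. Let $n\ge2$, $\epsilon>0$, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta-\mathbb P(N_\triangle(\epsilon,P_{2n})>N)$,*
$$
\rho(h_{\hat\theta})^2\le C\Big(\epsilon+\frac{\log(5N/\delta)}n\Big),
$$
*where $C$ depends only on $C_{\rm cov}$, $c_{\rm MSE}$, $\psi$, $\underline\mu$ and $\overline\mu$.*

Balancing the two terms gives the rate.

**Theorem 3 (Rate for RSPO).** *Suppose Assumptions 1–4 hold. There is a constant $c$ such that, for all $n\ge2$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$
\rho(h_{\hat\theta})\le c\sqrt{\frac{\log(1/\delta)}n}+c\begin{cases}\sqrt{v\log(n)/n},&p=0,\\ n^{-1/(2+2p)},&p>0.\end{cases}
$$

#### Rate comparison

Kallus's bound is $c\sqrt{\log(1/\delta)}$ times a rate. That rate agrees with ours for $p<1$, equals $n^{-1/4}\sqrt{\log n}$ at $p=1$, and equals $n^{-1/(4p)}$ for $p>1$. Theorem 3 therefore implies it in every case. At $p=3$, the example Kallus uses to compare learners, $n^{-1/12}$ improves to $n^{-1/8}$.

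## 4 Extensions

### 4.1 Population covers

**Proposition 1 (Population covers do not suffice).** *There is a model satisfying Assumptions 1–3, with $N_\triangle(\epsilon,P)\le2$ for all $\epsilon$, in which every maximizer in (3) has $\rho(h_{\hat\theta})=12^{-1/2}$ with probability tending to one.*

Population covers do suffice if the maximization in (3) is restricted to a net. See Remark 2 in Appendix A.2.

### 4.2 The plug-in learner (OSPO)

Let $q_\theta=\mathbb E[z\mid t_\theta]$. Let $\hat q_\theta=\hat g_\theta(t_\theta)$ be an estimate of it that is independent of the sample, and put $\Delta_\theta=\hat q_\theta-q_\theta$. OSPO chooses $\tilde\theta$ to maximize the Bernoulli log-likelihood of $\hat q_\theta$. It then fixes the sign using the mean $\hat s$ of $t_{\tilde\theta}(w)z$ over fresh data $\mathcal D$.

Write $\mathcal E(\theta)=\inf_{a\in\mathbb R}\|t^\star-at_\theta\|$ and $\zeta=\sup_\theta\|\Delta_\theta\|_4$. For a fixed $\iota>0$, let $\Gamma$ be the least constant with $\|\Delta_\theta-\Delta_{\theta^\star}\|\le\Gamma\mathcal E(\theta)$ whenever $\mathcal E(\theta)\le\iota$. Kallus's Theorem 5 assumes that $\mathcal T$ has $L_2$ entropy at most $H$, and asserts
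$$
\rho(\hat s\,h_{\tilde\theta})\le C\big((1+\Gamma)r_n+\Gamma\zeta+\zeta^2\big),\qquad r_n=\varrho_n+\sqrt{\log(1/\delta)/n}. \tag{4}
$$
Here $\varrho_n$ is $\sqrt{v\log(n)/n}$, $n^{-1/(2+p)}$, $n^{-1/4}\sqrt{\log n}$ or $n^{-1/(2p)}$, according as $p=0$, $0<p<2$, $p=2$ or $p>2$.

No reading of the entropy of $\mathcal T$ makes this true for generic plug-ins, because the plug-in can itself fit the labels.

**Proposition 2 (Generic plug-ins can overfit).** *There are a one-parameter class with $p=0$ in the supremum norm and a sequence of deterministic plug-ins, satisfying the hypotheses of Kallus's Theorem 5, with the following property. The right side of (4) is $O(\sqrt{\log(n)/n})$, while the left side exceeds a constant times $n^{-1/6}$ with probability tending to one.*

The remedy is to place the entropy condition on the fitted probabilities.

**Theorem 4 (Corrected rate for OSPO).** *Suppose Assumptions 1 and 2 hold, $(\Psi^\star)'\ge\psi>0$ on $[-M,M]$, and $\eta$ and all $\hat q_\theta$ take values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Suppose also that $\{\hat q_\theta/(1+\Gamma):\theta\in\Theta\}$ has $L_2(Q)$ entropy at most $H$ for every law $Q$. Then (4) holds with probability at least $1-\delta-C/|\mathcal D|$.*

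Only the last hypothesis is new. Our proof of Theorem 4 condenses Kallus's argument and, like it, uses a standard localized inequality. We do not revisit the rate-free consistency result for the third learner, PSPO.

## 5 Related Literature

**Preference optimization.** The model, the learners and the guarantees reproved here are due to Kallus (2025), building on Rafailov et al. (2023) and Wang et al. (2024). Our proof of Theorem 1 applies the usual perturbation argument for problems with quadratic growth (Bonnans and Shapiro, 2000).

**Ranking and rank estimators.** Maximum rank correlation goes back to Han (1987) and Sherman (1993). Fan et al. (2020) treat linear indices in growing dimension, and Ma and Cai (2025) give finite-sample bounds for linear indices. For general classes, the closest work is Clémençon et al. (2008). They observe that splitting the data into independent pairs loses the fast rate (their Remark 4), and that the variance condition is immediate for noiseless labels (their Section 5.2). Our proof splits into pairs only after the label noise has been removed.

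**Ingredients.** The rank-sum form of the AUC is due to Mann and Whitney (1947), and Cavanagh and Sherman (1998) base index estimators on rank sums. The second inequality of Lemma 1 is a version of the classical identity between Spearman's distance and weighted inversions (Durbin and Stuart, 1951). Lemma 3 below combines the pairing device of Hoeffding (1963) with the double sample of Vapnik and Chervonenkis (1971), in a multiplicative form as in Haussler (1992). That classes of sets can beat the entropy-integral rate is known in classification and related problems (Mammen and Tsybakov, 1999; Han, 2021).

## 6 Conclusion

The RSPO guarantee follows from two inequalities about ranks and a union bound over one cover. Treating the labels and the design separately removes the need for $U$-process theory and improves the rate for large classes.

## A Proofs

### A.1 Proof of Theorem 2

We use two classical inequalities.

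- *Hoeffding (1963).* A sum of independent centered variables, with ranges of lengths $c_i$, exceeds $\tau>0$ with probability at most $\exp(-2\tau^2/\sum_ic_i^2)$.
- *DKW (Massart, 1990).* The empirical CDF $F_n$ of $n$ iid draws from $F$ satisfies $\mathbb P(\|F_n-F\|_\infty>\tau)\le2e^{-2n\tau^2}$.

#### Supporting lemmas

*Proof of Lemma 1.* Since $\phi(a)+\phi(-a)=1$, the kernel $\phi_{t^\star}-\phi_t$ is antisymmetric. Hence, for bounded $g$,
$$
Q^2\big[(g(w)-g(w'))\,(\phi_{t^\star}-\phi_t)(w,w')\big]=2\langle g,V_t\rangle_Q. \tag{5}
$$
If $t^\star(w)>t^\star(w')$, then $(\phi_{t^\star}-\phi_t)(w,w')\ge0$ and
$$
\eta(w)-\eta(w')\ge\psi\,(t^\star(w)-t^\star(w'))\ge\gamma\,(u(w)-u(w')).
$$
By symmetry, the integrand in (5) with $g=\eta$ is at least $\gamma k_t$ on all pairs. This proves the first inequality.

For real $a,b,c$, the sum
$$
\phi(a-b)\phi(a-c)+\phi(b-a)\phi(b-c)+\phi(c-a)\phi(c-b)
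$$
equals $3/4$ if $a=b=c$, and equals $1$ otherwise. Integrating gives
$$
3\|R_t\|_Q^2=1-\tfrac14Q^3\big(t(w)=t(w')=t(w'')\big).
$$
Under $P$, the index $t^\star$ almost surely has no ties. Under $P_n$, it ties only when a sample point is repeated, and then every $t$ ties. Thus $\|R_t\|_Q\le\|R_{t^\star}\|_Q$. Expanding $R_t=R_{t^\star}-V_t$ and using (5) with $g=u$,
$$
\begin{aligned}
\|V_t\|_Q^2\le2\langle R_{t^\star},V_t\rangle_Q&=Q^2k_t+2\langle R_{t^\star}-u,V_t\rangle_Q\\
&\le Q^2k_t+2\|R_{t^\star}-u\|_Q^2+\tfrac12\|V_t\|_Q^2.
\end{aligned}
$$
Rearranging proves the second inequality. ∎

*Proof of Lemma 2.* Take $t=t_\theta$ and $Q=P$. The map $F^{-1}$ is increasing and $\underline\mu^{-1}$-Lipschitz on $[0,1]$. So $F^{-1}(R_t)=g(t)$ for a nondecreasing $g$, and Lemma 1 gives
$$
e^2:=\|t^\star-g(t)\|^2\le\underline\mu^{-2}\|u-R_t\|^2\le2\underline\mu^{-2}P^2k_t.
$$
Both indices are centered, so the best affine approximation to $t^\star$ is its projection $at$. Assumption 2 gives $\|t^\star-at\|\le e/c_{\rm MSE}$.

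Suppose $a<0$. Since $\langle g(t),t\rangle=\langle g(t)-g(0),t\rangle\ge0$,
$$
\|at\|^2=\langle t^\star,at\rangle\le\langle t^\star-g(t),at\rangle\le e\|at\|.
$$
Then $\|t^\star\|^2=\|at\|^2+\|t^\star-at\|^2\le(1+c_{\rm MSE}^{-2})e^2$. For either sign of $a$, the multiplier $\max\{a,0\}$ therefore has squared error at most $(1+c_{\rm MSE}^{-2})e^2$. Apply (2). ∎

For a kernel $k$, let $U(k)=\frac1{n(n-1)}\sum_{i\ne j\le n}k(w_i,w_j)$. Let $U'(k)$ be the same average over $w_{n+1},\dots,w_{2n}$.

**Lemma 3 (Nonnegative kernels).** *Let $k$ take values in $[0,1]$, and let $n\ge2$ and $L>0$. Each of the following three inequalities fails with probability at most $e^{-nL}$.*

- *(a) If the $w_i$ are iid from $P$: $\ P^2k\le2U(k)+6L$, and $\ U(k)\le2P^2k+3L$.*
- *(b) If $w_1,\dots,w_{2n}$ is a uniformly random ordering of fixed points: $\ U'(k)\le3U(k)+6L$.*

*Proof.* Let $m=\lfloor n/2\rfloor\ge n/3$. By Markov's inequality, it suffices to show $\mathbb Ee^{mX}\le1$ for
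$$
X=\tfrac12P^2k-U(k),\qquad X=U(k)-2P^2k,\qquad X=\tfrac12\big(U'(k)-3U(k)\big).
$$
For $i\le m$, put $a_i=k(w_{2i-1},w_{2i})$ and $b_i=k(w_{n+2i-1},w_{n+2i})$. Given the two halves without their internal order, $\sum a_i$ and $\sum b_i$ have means $mU(k)$ and $mU'(k)$. By Jensen's inequality, we may replace these means by the sums.

In (a), the $a_i$ are independent with mean $P^2k$. The bounds $e^{-a}\le1-a/2$ and $e^a\le1+2a$ on $[0,1]$ give the two claims.

In (b), toss a fair coin for each $i$ to decide whether to exchange the pairs defining $a_i$ and $b_i$. This preserves the law of the ordering. The average of $\exp\sum_i(b_i-3a_i)/2$ over the coins is
$$
\prod_ie^{-(a_i+b_i)/2}\cosh(a_i-b_i)\le1,
$$
because $\cosh\tau\le e^{\tau^2/2}$ and $(a_i-b_i)^2\le a_i+b_i$. ∎

#### Proof of the theorem

Take $Q=P_n$, with inner product $\langle\cdot,\cdot\rangle_n$, and put $L=\log(5N/\delta)/n$. Draw $w_{n+1},\dots,w_{2n}$ from $P$ independently of the data.

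**Step 1: The cover.** Work on the event $N_\triangle(\epsilon,P_{2n})\le N$. Pick one index from each nonempty ball of a cover. This gives $\mathcal N\subset\mathcal T$ of size at most $N$, depending only on $P_{2n}$. Some $s\in\mathcal N$ satisfies $P_{2n}^2(S_{\hat t}\triangle S_s)\le2\epsilon$. Since $2\phi_t(w,w')=1+\mathbb 1_{S_t}(w,w')-\mathbb 1_{S_t}(w',w)$,
$$
\sum_{i,j\le2n}|\phi_{\hat t}-\phi_s|(w_i,w_j)\le8n^2\epsilon.
$$
The objective in (3) equals $n^2\langle z,R_t\rangle_n-\frac12(\sum_iz_i)^2$. Comparing $\hat t$ with $t^\star$ gives $\langle z,V_{\hat t}\rangle_n\le0$. The last display therefore yields
$$
\langle z,V_s\rangle_n\le8\epsilon,\qquad U'(k_{\hat t})\le U'(k_s)+16\epsilon. \tag{6}
$$

**Step 2: The union bound.** Outside an event of probability at most $(2N+3)e^{-nL}\le\delta$, all of the following hold.

1. $\|R_{t^\star}-u\|_n^2\le L/2$. This follows from DKW, since $R_{t^\star}$ averages the left and right limits of the empirical CDF of $t^\star$.
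2. $\langle\eta-z,V_t\rangle_n\le\sqrt{L/2}\,\|V_t\|_n$ for all $t\in\mathcal N$. This is Hoeffding's inequality, given $w_1,\dots,w_{2n}$.
3. $U'(k_t)\le3U(k_t)+6L$ for all $t\in\mathcal N$. This is Lemma 3(b), given $P_{2n}$.
4. $P^2k_{\hat t}\le2U'(k_{\hat t})+6L$. This is Lemma 3(a) for the second half, given the training data.

**Step 3: The error on the sample.** Let $K=P_n^2k_s$. Lemma 1 and item 1 give $\|V_s\|_n^2\le2(K+L)$. By Lemma 1, (6) and item 2,
$$
\gamma K\le2\langle\eta,V_s\rangle_n\le16\epsilon+2\sqrt{L(K+L)}\le16\epsilon+\frac\gamma2(K+L)+\frac{2L}\gamma.
$$
Hence $K\le32\epsilon/\gamma+5L/\gamma^2$.

**Step 4: The error in the population.** By item 4, (6), item 3 and $U(k_s)\le2K$,
$$
P^2k_{\hat t}\le2U'(k_s)+32\epsilon+6L\le12K+32\epsilon+18L.
$$
Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 3

Take $\epsilon=n^{-1/(1+p)}$ and $N=e^{H(\epsilon)}$. Then $\epsilon+H(\epsilon)/n$ equals $(1+A)n^{-1/(1+p)}$ if $p>0$, and $(1+v\log(An))/n$ if $p=0$. Under Assumption 4(a), Theorem 2 gives the result.

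Under 4(b), put $L=\log(2N/\delta)/n$. Apply Lemma 3(a), with $2n$ points, to the indicator of each gap $B^+\setminus B^-$. With probability at least $1-\delta/2$, every gap has $P_{2n}^2$-mass at most $\epsilon'=2\epsilon+3L+1/(2n)$. The last term accounts for the diagonal. On this event the sets $B^-$ show that $N_\triangle(\epsilon',P_{2n})\le N$. Apply Theorem 2 with $\epsilon'$ and $\delta/2$. ∎

**Remark 2 (Maximizing over a net).** Suppose only that $N_\triangle(\epsilon,P)\le N$. Let $s$ maximize (3) over a fixed $2\epsilon$-net $\mathcal N\subset\mathcal T$ for $P^2$, of size at most $N$. Let $s_0\in\mathcal N$ be the neighbor of $t^\star$. By Lemma 3(a), with probability at least $1-e^{-nL}$,
$$
\langle z,V_s\rangle_n\le\langle z,V_{s_0}\rangle_n\le U(|\phi_{t^\star}-\phi_{s_0}|)\le4\epsilon+3L.
$$
With this in place of (6), Steps 2–4 with $\hat t=s$ give the same rate.

### A.3 Proof of Theorem 1

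Let $\sigma=\pi_{\kappa,\theta}/\pi_{\rm ref}$ and $\sigma^\star=\pi^\star/\pi_{\rm ref}$. Both lie in $(0,1/\epsilon_0]$ and have conditional mean one given $x$. Also $\mathbb E_{\rm ref}f(\sigma)=\mathbb E_{\rm ref}f(\sigma^\star)=\kappa$. By convexity,
$$
0\ge\mathbb E_{\rm ref}[f'(\sigma)(\sigma^\star-\sigma)]=\beta^{-1}\mathbb E_{\rm ref}[h_\theta(\sigma^\star-\sigma)].
$$
Put $B=f(\sigma)-f(\sigma^\star)-f'(\sigma^\star)(\sigma-\sigma^\star)$. For any $a>0$ and $b(x)$, it follows that
$$
\mathbb E_{\rm ref}B=\mathbb E_{\rm ref}[h^\star(\sigma^\star-\sigma)]\le\mathbb E_{\rm ref}[(h^\star-ah_\theta+b)(\sigma^\star-\sigma)].
$$
By Cauchy–Schwarz, $\mathbb E_{\rm ref}B\le\rho(h_\theta)\,(\mathbb E_{\rm ref}(\sigma-\sigma^\star)^2)^{1/2}$.

For each $x$, some response has $\sigma^\star\ge1$. By Assumption 1, $f'(\sigma^\star)\ge f'(1)-M$ almost everywhere, so $\sigma^\star\ge\sigma_0$ for a constant $\sigma_0>0$. Now $f''$ is uniformly continuous on $[\sigma_0/2,1/\epsilon_0]$. Hence there is $\tau\in(0,1/2]$, independent of $\theta$, with $f''(\sigma^\star+\alpha(\sigma-\sigma^\star))\ge m_f/2$ for $0\le\alpha\le\tau$. Taylor's formula gives $B\ge\frac14m_f\tau(\sigma-\sigma^\star)^2$. Therefore
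$$
\mathbb E_{\rm ref}|\sigma-\sigma^\star|\le\big(\mathbb E_{\rm ref}(\sigma-\sigma^\star)^2\big)^{1/2}\le\frac{4\rho(h_\theta)}{m_f\tau}.\qquad∎
$$

### A.4 Proofs of Propositions 1 and 2

Both examples use KL divergence, responses $\{0,1\}$ and a uniform reference policy. The pair $(y_0,y_1)$ is a random ordering of the two responses, independent of $x$. A policy with log-odds $\ell(x)$ has index $(y_1-y_0)\ell(x)$. A given $\ell^\star$ is the target when $r^\star(x,y)=y\ell^\star(x)$ and $\kappa$ is its own divergence. We take $\Psi^\star(a)=1/2+a/4$ on $[-2,2]$.

*Proof of Proposition 1.* Let $x$ be uniform on $[0,1]$. The class consists of $\ell^\star(x)=x$ and all $\ell:[0,1]\to[-1,1]$ that vanish off a finite set. Then $t^\star$ is uniform on $[-1,1]$, and every other index vanishes almost surely. So Assumptions 1–3 hold and $N_\triangle(\epsilon,P)\le2$.

Almost surely, some index equals $2z_i-1$ at each $w_i$ and has empirical AUC one. With probability tending to one, $t^\star$ has a smaller empirical AUC. Every maximizer then vanishes almost surely and has $\rho^2=\mathbb Ex^2/4=1/12$. ∎

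*Proof of Proposition 2.* Let $x$ be uniform on the unit disc, and take $\ell_\theta(x)=x_1\cos\theta+x_2\sin\theta$ for $\theta\in[0,1]$, with $\theta^\star=0$. By symmetry, $\mathbb E[t^\star\mid t_\theta]=t_\theta\cos\theta$. Thus $c_{\rm MSE}=1$, $q_\theta=1/2+t_\theta\cos(\theta)/4$ and $\mathcal E(\theta)=\sin(\theta)/2$.

Put $d=n^{-1/6}$ and $\theta_j=d+d/j$. Let $(\omega_j)$ be dense in the unit ball of $C[-1,1]$. Almost surely the values $t_d(w_i)$ are distinct, so some $j$ satisfies
$$
(2z_i-1)\,\omega_j(t_{\theta_j}(w_i))\ge1/2\quad\text{for all }i\le n. \tag{7}
$$
Choose a deterministic $J$ such that (7) holds for some $j\le J$ with probability at least $1-1/n$. By linear interpolation in $\theta$, choose a continuous $\omega(\theta,a)\in[-1,1]$ that vanishes for $\theta\le d$ and equals $\omega_j(a)$ at $\theta_j$ for $j\le J$. For a constant $B$, set
$$
\hat q_\theta=q_\theta+Bd^2\omega(\theta,t_\theta).
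$$
For large $n$ these values lie in $[1/8,7/8]$. Also $\zeta\le Bd^2$ and $\Gamma=O(d)$, so the right side of (4) is $O(\sqrt{\log(n)/n})$.

Let $\Lambda(\theta)$ be the average log-likelihood of $q_\theta$. Its second derivative is bounded by an absolute constant. Its derivative at zero is an average of bounded centered variables, so $|\Lambda'(0)|\le d$ with probability tending to one. Then $|\Lambda(\theta)-\Lambda(0)|\le C_1d^2$ on $[0,2d]$, with $C_1$ absolute.

Under (7), the perturbation raises the objective at $\theta_j$ by at least $Bd^2/2$. If $B>4C_1$, then $\theta_j$ beats every $\theta\le d$. Hence $\tilde\theta>d$, and $\rho(\hat s\,h_{\tilde\theta})\ge\mathcal E(\tilde\theta)/2\ge\sin(d)/4$. ∎

### A.5 Proof of Theorem 4

We use the standard localized inequality (Bartlett et al., 2005; Wainwright, 2019, Ch. 14), with the critical radius given by Dudley's integral. It states that if a uniformly bounded class $\mathcal G$ has $L_2(Q)$ entropy at most $H$ for every $Q$, then with probability at least $1-\delta$,
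$$
\Big|\frac1n\sum_ig(w_i,z_i)-\mathbb Eg\Big|\le Cr_n(\|g\|+r_n)\quad\text{for all }g\in\mathcal G. \tag{8}
$$

Let $\xi=(1+\Gamma)r_n+\Gamma\zeta+\zeta^2$. Since $\rho$ is bounded, we may assume that $\xi$ is below any fixed constant. Write $q,\Delta,\mathcal E$ for the values at $\tilde\theta$. Put $\Delta_\star=\Delta_{\theta^\star}$, $e=\|q-\eta\|$ and $b=\|\Delta-\Delta_\star\|$. By Assumption 2,
$$
e^2=\mathbb E\operatorname{Var}(\eta\mid t_{\tilde\theta})\ge\psi^2\,\mathbb E\operatorname{Var}(t^\star\mid t_{\tilde\theta})\ge(\psi c_{\rm MSE}\mathcal E)^2.
$$

Let $\mathrm{kl}$ denote Bernoulli relative entropy. Conditioning on $t_{\tilde\theta}$ shows that the population log-likelihood deficit of $\tilde\theta$ relative to $\theta^\star$ is
$$
\mathbb E\,\mathrm{kl}(\eta,q)+\mathbb E\big[\mathrm{kl}(q,q+\Delta)-\mathrm{kl}(\eta,\eta+\Delta_\star)\big].
$$
The first term is at least $2e^2$ by Pinsker's inequality. By Taylor's formula, $\mathrm{kl}(a,a')/(a-a')^2$ extends to a bounded Lipschitz function on $[\varepsilon,1-\varepsilon]^2$. So the second term has absolute value at most
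$$
C\,\mathbb E\big[|\Delta^2-\Delta_\star^2|+\Delta_\star^2(|q-\eta|+|\Delta-\Delta_\star|)\big]\le C'(\zeta b+\zeta^2e).
$$

The empirical deficit is nonpositive. The log-likelihood is Lipschitz in $\hat q_\theta$, so (8) applies to the log-likelihood differences divided by $1+\Gamma$. This gives
$$
e^2\le C\big((\zeta+r_n)b+(\zeta^2+r_n)e+(1+\Gamma)r_n^2\big).
$$
First use $b\le2\zeta$. For small $\xi$, this makes $e$ small enough that $\mathcal E\le\iota$. Then use $b\le\Gamma\mathcal E\le C\Gamma e$, which gives $e^2\le C(\xi e+\xi^2)$. Hence $\mathcal E\le C\xi$.

Finally, let $at_{\tilde\theta}$ be the projection of $t^\star$. We have $t^\star\ne0$ by coverage and $\kappa>0$. Given the training data, $a\hat s$ has variance at most $\|t^\star\|^2/|\mathcal D|$. For small $\xi$, its mean is at least $\mathbb E[t^\star z]-\mathcal E\ge\psi\|t^\star\|^2/2$. By Chebyshev's inequality, $a\hat s>0$ except with probability $C/|\mathcal D|$. In that case $at_{\tilde\theta}$ is a positive multiple of $\hat s\,t_{\tilde\theta}$, and (2) gives (4). ∎
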